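\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{Exponential Lower Bounds for Exact Branch-and-Cut on Binary Quadratic
Problems with Continuous Linearization Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Binary quadratic problems are linearized in order to hand them to a
branch-and-cut solver. We prove an unconditional limit on this approach. There
are problems with $n$ binary variables, subject only to equations with unit
coefficients and right hand side one or two, on which closing the optimality
gap takes $2^{\Omega(n)}$ steps. The solver may use a continuous variable for
every product of two variables, the standard and the compact linearization,
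semidefinite constraints, branching on arbitrary hyperplanes in the original
variables, and arbitrarily nested cuts in the extended space that stem from
disjunctions on the original variables. The bound persists for exponentially
small tolerances, whereas constant tolerances are not covered. In contrast,
$O(n)$ variables for products of up to three factors close the gap at the root.
The lower bound carries over to unconstrained problems, to the quadratic
assignment problem, and to the symmetric quadratic traveling salesman problem.
\end{abstract}

\section{Introduction}

The usual way to solve a binary quadratic problem (BQP) by mixed-integer linear
programming is to replace each product $x_ix_j$ by a continuous variable
$y_{ij}\ge 0$. The standard linearization of \citet{GW74} ties it to its
factors by
\begin{equation}\label{eq:std}
y_{ij}\le x_i,\qquad y_{ij}\le x_j,\qquad y_{ij}\ge x_i+x_j-1 .
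\end{equation}
\citet{Glover75} aggregates several products into one variable. The
reformulation-linearization technique of \citet{SA90} multiplies the
constraints by variables and their complements. The compact linearization,
introduced for assignment constraints by \citet{Liberti07}, multiplies only
equations by variables and dispenses with~\eqref{eq:std}. \citet{Mallach17}
extended it to all equations with positive coefficients, and \citet{Mallach18}
to inequalities. The first of these two papers shows that its relaxation
implies~\eqref{eq:std} for assignment constraints and for the degree equations
of the quadratic traveling salesman problem.

Such comparisons concern the initial relaxation. A solver goes on to add cuts
and to branch, and this can level the differences. For instance, if all
products are present, each equation of the compact linearization follows
from~\eqref{eq:std} by a single disjunction $x_j=0\vee x_j=1$. The underlying
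question is therefore what the approach as a whole can achieve. Given all of
these linearizations at once, and an ideal choice of cuts and branchings, does
every BQP have a short proof of optimality?

The known lower bounds do not answer this. Those for extended formulations
\citep{FMPTW15,LRS15} require one relaxation to serve all objectives, while cuts
are tailored to the objective. The counting arguments of \citet{DT20} and
\citet{DDM23} treat general branching, but not cuts in a space of continuous
auxiliary variables. Exponential bounds are known for cutting planes and split
cuts \citep{Pudlak97,Dash10}, for general branching \citep{GP24}, and for
Lov\'asz--Schrijver proofs with squares \citep{Sheshadri26}. They rest on
splitting each inequality into two summands that depend on separate groups of
variables. Product variables that couple the groups destroy this structure, and
the clique-coloring examples have short proofs with inequalities of degree four
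\citep{GHP02}. For proofs with general polynomial inequalities, the bounds from
multiparty communication \citep{BPS07,GoosPitassi18} apply only if the depth is
restricted or no derived inequality is used twice.

In this paper, we answer the question in the negative, with a bound of
$2^{\Omega(n)}$ that matches complete enumeration up to the constant in the
exponent. To the best of our knowledge, it is the first superpolynomial lower
bound for branch-and-cut with all product variables and unrestricted reuse of
cuts. Our instances contain only equations with unit coefficients and right hand
side one or two. The solver may add any valid inequality whose quadratic part has
rank at most $n/1000$, without having to justify it, and it may use disjunctions
that involve up to $n/1000$ of the product variables. The same instances are
solved at the root if the equations are also multiplied by products of two
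variables.

Two restrictions should be stated at the outset. First, disjunctions that exploit
the integrality of arbitrarily many product variables are not covered. Second,
the bound is exponential only if the gap has to be closed exactly or up to an
exponentially small tolerance. In particular, it says nothing about pruning by
rounding a small integral objective, or about cutting off the optimal solutions
by a strict objective bound.

We first describe the model and the instances, and then prove the lower bound.
Finally, we transfer it to the two applications considered by \citet{Mallach17}.

\section{Branch-and-Cut on Linearized Problems}\label{s:model}

Consider the minimization of a quadratic function $f$ over the points of
$\{0,1\}^n$ that satisfy some linear constraints, and let $f^*$ be the optimum.
We provide a variable $y_{ij}$ for all $i<j$, and identify an affine function of
$(x,y)$ with the multilinear polynomial $g(x)$ obtained by setting
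$y_{ij}=x_ix_j$.

The \emph{rank} of $g$, or of the inequality $g\ge0$, is the least $r$ such that
$g$ agrees on $\{0,1\}^n$ with an affine function plus a sum of $r$ products of
two affine functions. This notion is unrelated to the Chv\'atal rank. Linear
inequalities in $x$ have rank zero. All of the following have rank at most one:
\begin{itemize}
\item the inequalities~\eqref{eq:std} and the equations of the compact
linearization;
\item products of two linear inequalities, and Glover's constraints when written
in terms of $y$;
\item the inequalities $\ell(x)^2\ge0$ for affine $\ell$, which define the usual
semidefinite relaxation;
\item the inequalities $\ell(x)(\ell(x)-1)\ge0$ for integral $\ell$ \citep{BH93},
which include the triangle and clique inequalities.
\end{itemize}

\begin{definition}\label{def:proof}
A \emph{branch-and-cut proof} of rank $r$ and tolerance $\varepsilon\ge0$ is
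a binary tree with the following data. The root carries the set of all optimal
solutions. Each inner node divides its set among its children according to
whether some linear inequality in $x$ holds. Each leaf whose set $S$ is nonempty
carries a sequence of inequalities that ends with $f-f^*+\varepsilon\ge0$. Each
member $g\ge0$ of this sequence is justified by one of three rules.
\begin{itemize}
\item[(R1)] It has rank at most $r$ and holds on $S$, or it is the objective
bound $f^*-f\ge0$.
\item[(R2)] It is a nonnegative combination of two earlier members.
\item[(R3)] There are earlier members $g_1,\dots,g_t$ such that each $g-g_i$ has
rank at most $r$, and each $x\in S$ satisfies $g(x)\ge g_i(x)$ for some $i$.
\end{itemize}
The \emph{size} of the proof is the maximum of the number of leaves and the
lengths of the sequences. Coefficients are arbitrary real numbers.
\end{definition}

By induction, every member of a sequence holds on $S$. Branching on $y_{ij}$ is
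included, since it amounts to testing $x_i+x_j\le1$.

Rule (R3) captures disjunctive cuts, among them lift-and-project, split, and
Gomory mixed-integer cuts. Let $g\ge0$ be valid for the current relaxation
intersected with each term of a disjunction, and let each term involve at most
$r$ product variables. Terms without a point of $S$ can be ignored. For every
other term, Farkas' lemma gives $g=g_i+h_i$. Here $g_i$ is a nonnegative
combination of $1\ge0$ and the inequalities of the relaxation, and $h_i$ is one of
the inequalities of the term. By Carath\'eodory's theorem, $O(n^2)$ summands
suffice for $g_i$. The final bound at a leaf is obtained in the same way. Hence a
run with $t$ nodes and disjunctive terms in total yields a proof of size
$O(n^2t)$, however many inequalities of rank at most $r$ its relaxations contain.
Semidefinite relaxations are covered if bounds and cuts are certified by dual
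solutions, because a positive semidefinite form is a sum of squares.

We now define the instances. Fix $\gamma>0$ and an infinite family of simple
3-regular graphs in which every set of $j$ vertices, with $j$ at most half their
number, is left by at least $\gamma j$ edges \citep[see][]{HLW06}. Take one of
these graphs and call its vertices \emph{sites}. Replace each site by five
vertices, and join two distinct vertices if their sites are equal or adjacent.
This gives a 19-regular graph $G=(V,E)$. Let $m=|V|$, and orient the edges
arbitrarily. The problem is the following, with all variables binary:
\begin{align}
\min\;\; & f=\sum_{v\in V}(2a_vb_v-a_v) \nonumber\\
\text{s.t.}\;\; & \sum_{e\ni v}z_e+o_v=1 && \text{for all } v\in V \label{eq:match}\\
& a_v+o_v\le1 && \text{for all } v\in V \label{eq:unm}\\
& a_u+\bar a_v+p_e+p'_e=2 && \text{for all } e=(u,v)\in E \label{eq:a}\\
& b_u+b_v+q_e+q'_e=2 && \text{for all } e=(u,v)\in E \label{eq:b}\\
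& z_e+t\le1 && \text{for all } e\in E,\ t\in\{p_e,\bar p'_e,q_e,\bar q'_e\}
\label{eq:off}
\end{align}
A barred symbol $\bar t$ is a further variable, with the equation $t+\bar t=1$.
Each inequality is turned into an equation by a binary slack variable of its own.
There are $n=5m+11|E|=109.5\,m$ variables. Each occurs in an equation with
positive coefficients, so the compact linearization applies.

The variables $z$ select a matching. Unmatched vertices have $a_v=0$. On a
matching edge $e=(u,v)$ we have $p_e=q_e=0$ and $p'_e=q'_e=1$, hence $a_u=a_v$ and
$b_u+b_v=1$. So the terms of $u$ and $v$ cancel, and $f=0$ on all feasible
solutions. The difficulty lies solely in certifying this.

For an unconstrained version, let $F$ be $f$ plus $20$ times the sum of the
squared residuals of all equations. Every equation belongs to a vertex or to an
edge. At any binary point, the term of $v$ vanishes or cancels against that of
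its partner, unless an equation of $v$, of a neighbor of $v$, or of an edge at $v$
is violated. One violated equation thus accounts for at most $20$ terms, each at
least $-1$. Hence $F\ge0$ on $\{0,1\}^n$, with equality on the feasible solutions.
Apart from its constant term, $F$ has bounded integer coefficients, and it has
$O(n)$ products.

\begin{theorem}\label{thm:main}
There is a constant $\kappa>0$ such that, for all sufficiently large graphs $G$ as
above, every branch-and-cut proof of rank $n/1000$ and tolerance $\varepsilon$ for
the problem \eqref{eq:match}--\eqref{eq:off} has size at least
\[
\min\Big\{2^{\kappa n},\ \frac1{\varepsilon\,n^{36}}\Big\},
\]
which is to be read as $2^{\kappa n}$ if $\varepsilon=0$. The same holds for the
minimization of $F$ over $\{0,1\}^n$.
\end{theorem}

The next statement shows that the obstacle is the restriction to products of two
variables.

\begin{theorem}\label{thm:cubic}
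One can choose $O(n)$ products of an equation of \eqref{eq:match}--\eqref{eq:off}
with a monomial of degree at most two such that, after reducing $x_i^2$ to $x_i$
and replacing each monomial by a nonnegative variable, the resulting linear
equations imply $f=0$.
\end{theorem}
\begin{proof}
All identities below are between linearized monomials, and $w$ stands for a
variable or for $1$. If $t$ and $t'$ are distinct variables of an equation with
right hand side one, multiplying it by $tw$ gives $tt'w=0$ by nonnegativity. Hence
$o_va_vw=0$ and $z_ep_ew=z_eq_ew=0$. With the equations for the barred variables,
we also get $z_ep'_ew=z_eq'_ew=z_ew$. Multiplying \eqref{eq:a}, \eqref{eq:b}, and
$a_v+\bar a_v=1$ by $z_ew$ then yields
\[
z_ea_uw=z_ea_vw,\qquad z_e(b_u+b_v)w=z_ew .
\]
We use the first identity for $w\in\{1,b_v\}$ and the second for $w=a_u$. Together
with the products of \eqref{eq:match} with $a_v$ and $a_vb_v$, they give
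\[
f=\sum_{e=(u,v)}z_e(2a_ub_u+2a_vb_v-a_u-a_v)
 =\sum_{e=(u,v)}2z_ea_u(b_u+b_v-1)=0 .
\]
Only a bounded number of products was used per vertex and per edge.
\end{proof}

\section{The Lower Bound}\label{s:proof}

We associate a matrix with every inequality. For the objective it is $2I$, and for
an inequality of small rank it has small rank. The main step is to show that a
valid inequality whose matrix is far from all matrices of the form
$\lambda I+(\text{small rank})$ is nearly tight on only an exponentially small
fraction of the solutions. A short proof therefore has a solution at which no such
inequality is nearly tight, and at this solution we can follow the value of
$\lambda$ through the proof. The scheme is in the spirit of the bottleneck counting
of \citet{Haken85}. Throughout, $\|\cdot\|$ is the spectral norm and $m$ is
sufficiently large.

\subsection{Matrices and Random Solutions}

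The equations express each variable as an affine function of $(z,a,p)$ or of
$(z,b,q)$. Substitute these expressions into a quadratic polynomial $g$, and let
$M(g)\in\mathbb R^{V\times V}$ be the matrix of the coefficients of the monomials
$a_ub_v$. The map $M$ is linear, and it vanishes on affine functions and on all
$x_i^2-x_i$. Therefore,
\begin{equation}\label{eq:M}
\rank M(g)\le 2r\ \text{ if $g$ has rank $r$},\qquad M(f)=M(F)=2I .
\end{equation}
For $M\in\mathbb R^{V\times V}$, define
\[
\delta(M)=\min\{\|M-\lambda I-R\| : \lambda\in\mathbb R,\ \rank R\le m/4\}.
\]
The minimum is attained by compactness, since the norm is at least
$|\lambda|-\|M\|$.

Let each vertex choose one of its neighbors, and let each edge $e$ choose two
endpoints $\theta_e,\theta'_e\in e$, possibly equal. All choices are uniform and
independent, and $\omega$ denotes the outcome. An edge is \emph{matched} if its
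endpoints choose each other. For $\alpha,\beta\in\{0,1\}^E$, define a solution
$x(\omega,\alpha,\beta)$ as follows.
\begin{itemize}
\item For a matched edge $e=(u,v)$, set $z_e=1$, $p_e=q_e=0$, $a_u=a_v=\alpha_e$,
$b_u=\beta_e$, and $b_v=1-\beta_e$.
\item For an unmatched vertex $v$, set $a_v=b_v=0$.
\item For an unmatched edge $e=(u,v)$, set $z_e=0$ and $q_e=1-b_{\theta'_e}$. Set
$p_e=1-a_u$ if $\theta_e=u$, and $p_e=a_v$ otherwise.
\end{itemize}
The equations assign binary values to the remaining variables, so this solution is
feasible and hence optimal. For fixed $\omega$, it is an affine function of
$(\alpha,\beta)$.

A matched edge $e$ is \emph{$a$-clean} if no other edge $h$ has $\theta_h\in e$,
and \emph{$b$-clean} if no other edge $h$ has $\theta'_h\in e$. If $e$ is $a$-clean,
then $p$ does not depend on $\alpha_e$. If it is $b$-clean, then $q$ does not depend
on $\beta_e$. For $e=(u,v)$, let $\xi_e=\mathbf 1_u+\mathbf 1_v$ and
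$\zeta_e=\mathbf 1_u-\mathbf 1_v$, where $\mathbf 1_u$ is a unit vector of
$\mathbb R^V$. For fixed $\omega$, every quadratic $g$ takes the form
\begin{equation}\label{eq:bil}
g(x(\omega,\alpha,\beta))=\varphi(\alpha)+\psi(\beta)+\alpha^TC\beta ,
\end{equation}
where $C_{ee'}=\xi_e^TM(g)\,\zeta_{e'}$ whenever $e$ is $a$-clean and $e'$ is
$b$-clean.

We first determine the matrices that these coefficients fail to detect. Call a pair
of edges \emph{admissible in} $W\subseteq V$ if both lie in $W$ and they are equal
or disjoint.

\begin{lemma}\label{lem:rigid}
Let $W$ consist of the vertices of a connected set of sites. Let
$N\in\mathbb R^{W\times W}$ satisfy $|\xi_e^TN\zeta_{e'}|\le\eta$ for all pairs
$(e,e')$ admissible in $W$. Then $\|N-\lambda I-R\|\le6m^2\eta$ for some $\lambda$
and some $R$ of rank at most one.
\end{lemma}
\begin{proof}
Let $e'=(v,v')$ lie in $W$, and let $u\in W\setminus e'$. The site of $u$ contains a
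triangle through $u$ that avoids $e'$. The vector $2\cdot\mathbf 1_u$ is a signed
sum of the three vectors $\xi_e$ of this triangle, so
$|N_{uv}-N_{uv'}|\le\frac32\eta$. The graph induced by $W\setminus\{u\}$ is
connected. Hence there is a number $\rho_u$ with $|N_{uv}-\rho_u|\le\frac32m\eta$
for all $v\ne u$.

Put $d_u=N_{uu}-\rho_u$. For an edge $e=(u,v)$ in $W$, the number
$\xi_e^TN\zeta_e=N_{uu}-N_{uv}+N_{vu}-N_{vv}$ differs from $d_u-d_v$ by at most
$3m\eta$. So $|d_u-d_v|\le4m\eta$, and all $d_u$ are within $4m^2\eta$ of one number
$\lambda$. With $R_{uv}=\rho_u$, the diagonal part of $N-\lambda I-R$ has norm at
most $4m^2\eta$, and the remaining part has norm at most $\frac32m^2\eta$.
\end{proof}

We will use the following consequence of the Courant--Fischer theorem. If square
matrices $A$ and $A'$ have at most $j$ singular values below $\tau$ and at most $j'$
below $\tau'$, respectively, then $AA'$ has at most $j+j'$ singular values below
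$\tau\tau'$.

\begin{lemma}\label{lem:sample}
There are constants $\kappa_1,\kappa_2>0$ with the following property, where
$k=\lfloor\kappa_1m\rfloor$. Let $\delta(M)>0$. With probability at least
$1-2^{-\kappa_2m}$, there are distinct $a$-clean edges $e_1,\dots,e_k$ and distinct
$b$-clean edges $e'_1,\dots,e'_k$ such that the matrix
$B=(\xi_{e_h}^TM\zeta_{e'_l})_{h,l}$ has at most $k/8$ singular values below
$\delta(M)/(6m^2k^{32})$.
\end{lemma}
\begin{proof}
We perform Gaussian elimination with complete pivoting while revealing $\omega$.
There are $\lfloor\kappa_0m\rfloor$ rounds, for a small constant $\kappa_0>0$. Each
round marks at most four sites and changes a current matrix $N$, initially $M$, by a
matrix of rank at most one.

After $j$ rounds, delete the marked sites and their neighbors, at most $16j$ sites
in total. The remaining components with at most half of all sites contain at most
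$48j/\gamma$ sites together, because all edges leaving them end in deleted sites.
For small $\kappa_0$, all other remaining sites form one component with more than
half of all sites. Let $W$ be its set of vertices. This set can only shrink from
round to round. We choose $\kappa_0$ so small that always
\[
j+1+2\,|V\setminus W|\le m/4 .
\]
Select a pair $(e,e')$ admissible in $W$ that maximizes
$\eta=|\xi_e^TN\zeta_{e'}|$. Apply Lemma~\ref{lem:rigid} to the submatrix of $N$ on
$W\times W$. The entries outside this submatrix can be corrected by a matrix of rank
at most $2|V\setminus W|$, and $\rank(M-N)\le j$. It follows that
$\delta(M)\le6m^2\eta$.

Now reveal the choices of the vertices in $e\cup e'$, the values $\theta_h$ of the
edges that meet $e$, and the values $\theta'_h$ of the edges that meet $e'$. None of
these was revealed before, as $W$ avoids the marked sites and their neighbors. Mark
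the sites of $e\cup e'$. The round is successful if $e$ is $a$-clean and $e'$ is
$b$-clean. Given the past, this has probability at least $p_0=19^{-4}2^{-72}$.
In case of success, replace $N$ by
\[
N-\frac{(N\zeta_{e'})(\xi_e^TN)}{\xi_e^TN\zeta_{e'}} .
\]
Put $\kappa_1=p_0\kappa_0/4$. By Chernoff's bound, there are at least $k$ successes
with probability at least $1-2^{-\kappa_2m}$, for a suitable $\kappa_2>0$.

Let $(e_i,e'_i)$ be the pair of the $i$-th success, let $N_i$ be the current matrix
just before it, and let $d_i=\xi_{e_i}^TN_i\zeta_{e'_i}$. After this success,
$\xi_{e_i}^TN$ and $N\zeta_{e'_i}$ are zero and stay zero. Summing the first $k$
updates gives $B=L\operatorname{diag}(d_1,\dots,d_k)\,U$, where
\[
L_{hi}=\xi_{e_h}^TN_i\zeta_{e'_i}/d_i,\qquad
U_{il}=\xi_{e_i}^TN_i\zeta_{e'_l}/d_i .
\]
Both $L$ and $U$ are triangular with unit diagonal. For $h,l>i$, the pairs
$(e_h,e'_i)$ and $(e_i,e'_l)$ were admissible when $(e_i,e'_i)$ was selected. So all
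entries of $L$ and $U$ have absolute value at most one. The singular values of either
matrix are thus at most $k$ and have product one, which means that at most $k/16$ of
them are below $k^{-16}$. Since $|d_i|\ge\delta(M)/(6m^2)$, the claim follows.
\end{proof}

\subsection{Nearly Tight Solutions Are Rare}

An affine subspace of dimension $d$ contains at most $2^d$ binary points
\citep{Odlyzko88}. We need a quantitative form of this fact.

\begin{lemma}\label{lem:cov}
Let $l\le k$, and let $\alpha,\alpha'$ be independent and uniform in a set
$X\subseteq\{0,1\}^l$ with $|X|\ge2^{l-w}$. Then
$\Sigma_X=\mathbb E\,(\alpha-\alpha')(\alpha-\alpha')^T$ has at most $w+1$
eigenvalues below $1/(8k^2)$.
\end{lemma}
\begin{proof}
Let there be $d\ge1$ such eigenvalues. Write a basis of the span of their
eigenvectors as the rows of a matrix, and multiply by the inverse of a $d\times d$
submatrix of largest absolute determinant. Let $J$ be the set of columns of that
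submatrix. By Cramer's rule, we obtain vectors $h_1,\dots,h_d\in[-1,1]^l$ of the span
whose restrictions to $J$ are the unit vectors. Thus,
\[
\mathbb E\sum_{i=1}^d\big(h_i^T(\alpha-\alpha')\big)^2\le\frac{dl}{8k^2}\le\frac18 .
\]
By Markov's inequality, there is an $\alpha'$ such that at least half of the points
$\alpha\in X$ satisfy $|h_i^T(\alpha-\alpha')|<\frac12$ for all $i$. Two such points
that agree outside $J$ are equal. Hence $|X|/2\le2^{l-d}$.
\end{proof}

\begin{lemma}\label{lem:tail}
Let $k>160$ and $\tau>0$, and let $B\in\mathbb R^{k\times k}$ have at most $k/8$
singular values below $\tau$. Let $X,Y\subseteq\{0,1\}^k$, and suppose that
\[
g(\alpha,\beta)=\varphi(\alpha)+\psi(\beta)+\alpha^TB\beta
\]
is nonnegative on $X\times Y$, where $\varphi$ and $\psi$ are arbitrary functions.
Then the set
$\Gamma=\{(\alpha,\beta)\in X\times Y : g(\alpha,\beta)<\tau/(64k^2)\}$ has at most
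$2^{-k/40}\,4^k$ elements.
\end{lemma}
\begin{proof}
Suppose otherwise, and put $\eta=\tau/(64k^2)$ and $w=k/20+1$. Draw
$\alpha,\beta,\tilde\beta$ independently and uniformly from $\{0,1\}^k$. By the
Cauchy--Schwarz inequality, both $(\alpha,\beta)$ and $(\alpha,\tilde\beta)$ lie in
$\Gamma$ with probability at least $2^{-k/20}$. The probability that $\beta$ and
$\tilde\beta$ differ in fewer than $k/4$ positions is at most $e^{-k/8}\le2^{-w}$. So
we can fix a value $t$ of $\beta+\tilde\beta$, with at least $k/4$ entries equal to
one, such that the first event has conditional probability at least $2^{-w}$.

Given $t$, the vector $\beta$ is uniform on a subcube $Q$ of dimension at least
$k/4$. Call $(\alpha,\beta)\in\{0,1\}^k\times Q$ \emph{good} if $(\alpha,\beta)$ and
$(\alpha,t-\beta)$ both lie in $\Gamma$. Let $X'$ and $Y'$ be the two projections of
the set of good pairs. They have density at least $2^{-w}$ in $\{0,1\}^k$ and in
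$Q$, respectively.

In the function
\[
H(\alpha,\beta)=g(\alpha,\beta)+g(\alpha,t-\beta)
=\big(2\varphi(\alpha)+\alpha^TBt\big)+\big(\psi(\beta)+\psi(t-\beta)\big),
\]
the two arguments are separated. Given $\alpha\in X'$ and $\beta\in Y'$, choose good
pairs $(\alpha,\beta')$ and $(\alpha',\beta)$. Then
\[
H(\alpha,\beta)+H(\alpha',\beta')=H(\alpha,\beta')+H(\alpha',\beta)<4\eta .
\]
The left hand side is a sum of four values of $g$ on $X\times Y$, and these are
nonnegative. Thus $0\le g<4\eta$ on all of $X'\times Y'$. For all
$\alpha,\alpha'\in X'$ and $\beta,\beta'\in Y'$, it follows that
\[
|(\alpha-\alpha')^TB(\beta-\beta')|
=|g(\alpha,\beta)+g(\alpha',\beta')-g(\alpha,\beta')-g(\alpha',\beta)|<8\eta .
\]
The mean square of the left hand side is the squared Frobenius norm of
$\Sigma_{X'}^{1/2}B\,\Sigma_{Y'}^{1/2}$. So all $k$ singular values of this matrix
are below $8\eta=\tau/(8k^2)$. On the other hand, apply Lemma~\ref{lem:cov} to $X'$,
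and to $Y'$ within $Q$. It shows that the number of such singular values is at most
\[
(w+1)+\frac k8+\Big(\frac{3k}4+w+1\Big)=\frac{39}{40}k+4<k ,
\]
a contradiction.
\end{proof}

To deal with branching, we find a large product set within one leaf. Arguments of
this kind are known from the study of linear decision lists \citep{TV97}.

\begin{lemma}\label{lem:rect}
Consider a branch-and-cut proof with at most $s$ leaves, and fix $\omega$. There are
sets $X,Y\subseteq\{0,1\}^E$, each of density at least $1/s$, such that all solutions
$x(\omega,\alpha,\beta)$ with $(\alpha,\beta)\in X\times Y$ belong to the same leaf.
\end{lemma}
\begin{proof}
Descend from the root, starting with $X=Y=\{0,1\}^E$. The test at a node has the form
$\varphi(\alpha)+\psi(\beta)\le t$. Let $\rho$ be the fraction of the leaves below
this node that lie on the side where the test holds. Choose $\varphi^*$ such that
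$\varphi\le\varphi^*$ on at least a fraction $\rho$ of $X$, and $\varphi\ge\varphi^*$
on at least a fraction $1-\rho$. Choose $\psi^*$ likewise for $Y$. If
$\varphi^*+\psi^*\le t$, keep the two lower parts, and otherwise the two upper parts.
Their product passes to a single child. Each of $X$ and $Y$ retains at least the same
fraction as the number of leaves does, and these fractions multiply to at least $1/s$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

We write the proof for $f$. It only uses that $M(f)=2I$ and that all
$x(\omega,\alpha,\beta)$ are optimal with value zero, so it applies to $F$ as well.
Let $k$ be as in Lemma~\ref{lem:sample}, and put $K=n^{36}\ge384\,m^2k^{34}$. Choose
$\kappa>0$ so small that $s<2^{\kappa n}$ implies
\[
s^2\,2^{-\kappa_2m}<1\qquad\text{and}\qquad s^3\,2^{-k/40}<1 .
\]
Consider a proof of size $s<2^{\kappa n}$. We have to show that $Ks\varepsilon\ge1$.

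The proof contains at most $s^2$ inequalities. We can therefore fix $\omega$ such
that the conclusion of Lemma~\ref{lem:sample} holds for $M(g)$ whenever $g\ge0$ is one
of them and $\delta(M(g))>0$. Take the leaf and the sets $X,Y$ of
Lemma~\ref{lem:rect}. All inequalities of this leaf hold at $x(\omega,\alpha,\beta)$
for $(\alpha,\beta)\in X\times Y$.

Let $g\ge0$ be an inequality of the leaf with $\delta(M(g))>0$, and let $e_i,e'_i$ be
its edges from Lemma~\ref{lem:sample}. Fix $\alpha$ outside $\{e_1,\dots,e_k\}$ and
$\beta$ outside $\{e'_1,\dots,e'_k\}$. By~\eqref{eq:bil}, Lemma~\ref{lem:tail} applies
to the corresponding sections of $X$ and $Y$. Summing over all fixings, the pairs in
$X\times Y$ at which $g<\delta(M(g))/K$ have density at most $2^{-k/40}$ in
$\{0,1\}^E\times\{0,1\}^E$. The leaf has at most $s$ inequalities, and $X\times Y$ has
density at least $s^{-2}$. Hence there is a solution $x^*$ in the set of the leaf with
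\begin{equation}\label{eq:typ}
\delta(M(g))\le K\,g(x^*)\qquad\text{for every inequality $g\ge0$ of the leaf.}
\end{equation}
If $\delta(M(g))=0$, this holds simply because $g(x^*)\ge0$.

For each of these inequalities, fix a decomposition
\[
M(g)=\lambda(g)I+R(g)+\Delta(g),\qquad
\rank R(g)\le m/4,\qquad \|\Delta(g)\|=\delta(M(g)).
\]
We will use repeatedly that
\begin{equation}\label{eq:ker}
tI=R+\Delta\ \text{ and }\ \rank R<m\quad\Longrightarrow\quad|t|\le\|\Delta\| ,
\end{equation}
as is seen by applying both sides to a unit vector in the kernel of $R$. Note also
that, by~\eqref{eq:M}, $\rank M(h)\le m/4$ if $h$ has rank at most $n/1000$.

We claim that the $j$-th inequality $g\ge0$ of the leaf satisfies
\begin{equation}\label{eq:ind}
\lambda(g)\le2Kj\,g(x^*) ,
\end{equation}
and prove this by induction on $j$.

\emph{Rule (R1).} If $g$ has rank at most $n/1000$, then $M(g)-R(g)$ has rank at most
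$m/2$. So \eqref{eq:ker} and \eqref{eq:typ} give $|\lambda(g)|\le Kg(x^*)$. If $g$ is
the objective bound, then $M(g)=-2I$ and $\Delta(g)=0$, so $\lambda(g)=-2$.

\emph{Rule (R2).} Let $g=\mu_1g_1+\mu_2g_2$ with $\mu_1,\mu_2\ge0$. Comparing the
three decompositions, we can apply \eqref{eq:ker} with a matrix of rank at most
$3m/4$. With \eqref{eq:typ}, this gives
\begin{align*}
\lambda(g)&\le\mu_1\lambda(g_1)+\mu_2\lambda(g_2)
 +K\big(g(x^*)+\mu_1g_1(x^*)+\mu_2g_2(x^*)\big)\\
&\le2K(j-1)\,g(x^*)+2K\,g(x^*).
\end{align*}

\emph{Rule (R3).} Choose $i$ with $g(x^*)\ge g_i(x^*)$. The matrix
$M(g-g_i)-R(g)+R(g_i)$ has rank at most $3m/4$. Hence
\[
\lambda(g)\le\lambda(g_i)+K\big(g(x^*)+g_i(x^*)\big)\le2Kj\,g(x^*) .
\]

This proves \eqref{eq:ind}. The last inequality has $g=f+\varepsilon$. Here $M(g)=2I$
and $\Delta(g)=0$, so $\lambda(g)=2$, while $g(x^*)=\varepsilon$. Thus
$2\le2Ks\varepsilon$, as required. \qed

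\section{Applications}\label{s:apps}

We now show that the two problems for which \citet{Mallach17} discusses the compact
linearization inherit the lower bound. Up to its constant term, write
\[
F(x)=\sum_{i=1}^nc_ix_i+\sum_{(i,j)\in P}d_{ij}x_ix_j ,
\]
where $i<j$ for $(i,j)\in P$ and $|P|=O(n)$. Put
$\Lambda=1+2\sum|c_i|+2\sum|d_{ij}|$, which is $O(n)$.

\begin{lemma}\label{lem:transfer}
Let an affine map $\Phi$ send $\{0,1\}^n$ to feasible solutions of a BQP with
objective $f'$. Suppose that $f'\circ\Phi-F$ is constant on $\{0,1\}^n$ and that the
image contains an optimal solution. Then a branch-and-cut proof for this BQP yields
one for $F$ with the same rank and tolerance and no larger size.
\end{lemma}
\begin{proof}
Substitute $\Phi(x)$ into all tests and inequalities, and reduce $x_i^2$ to $x_i$.
This operation is linear, keeps tests linear, and does not increase ranks. The map
$\Phi$ sends minimizers of $F$ to optimal solutions. Finally, $f'$ becomes $F$ plus a
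constant, since a multilinear polynomial is determined by its values on $\{0,1\}^n$.
\end{proof}

\subsection{Quadratic Assignment Problem}

We take the Koopmans--Beckmann form with linear costs, written in the usual assignment
variables. Definition~\ref{def:proof} admits in particular the linearization of
\citet{FY83}.

\begin{theorem}
For infinitely many $N$, there is a quadratic assignment problem with $N$ facilities
and integer data of absolute value $O(N)$ for which every branch-and-cut proof of rank
$N/2000$ and tolerance $\varepsilon$ has size at least
$\min\{2^{\kappa N/2},\,1/(\varepsilon N^{36})\}$.
\end{theorem}
\begin{proof}
Let $N=2n$. For each index $i$, take two facilities $i,i'$ and two locations
$i^0,i^1$. The flow from $i$ to $j$ is $d_{ij}$ for $(i,j)\in P$, and all other flows
are zero. The distance between $i^1$ and $j^1$ is one for $i\ne j$, and all other
distances are zero. Placing $i$ at $i^1$ costs $c_i$, placing a facility at a location
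with a different index costs $\Lambda$, and all other placements are free.

Let $\Phi(x)$ place $i$ at $i^{x_i}$ and $i'$ at $i^{1-x_i}$. This map is affine and
reproduces $F$ up to a constant. Every assignment outside its image pays $\Lambda$ and
is not optimal. Now apply Lemma~\ref{lem:transfer} and Theorem~\ref{thm:main}.
\end{proof}

\subsection{Symmetric Quadratic Traveling Salesman Problem}

Here the variables are the edges of a complete graph, and a tour pays for each pair of
consecutive edges \citep{FH13}. The subtour elimination constraints have rank zero and
the linearization equations of Fischer and Helmberg have rank at most one, so all of
them are available through rule (R1).

\begin{theorem}
There is a constant $\kappa'>0$ such that, for infinitely many $N$, there is a
symmetric quadratic traveling salesman problem with $N$ vertices and integer costs of
absolute value $O(N)$ for which every branch-and-cut proof of rank $\kappa'N$ and
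tolerance $\varepsilon$ has size at least
$\min\{2^{\kappa'N},\,1/(\varepsilon N^{36})\}$.
\end{theorem}
\begin{proof}
Arrange $T=2|P|+2n$ slots in a cycle. Label them with indices of variables such that
each pair in $P$ labels two consecutive slots and each index occurs at least twice.
For a slot $t$, let $t^+\ne t$ be the next slot in the cycle with the same label. The
graph has $N=2T=\Theta(n)$ vertices, namely a junction between any two consecutive
slots, and an item $w_t$ for each slot $t$. An item \emph{occupies} a slot if its
neighbors in the tour are the two junctions of that slot. Charge $\Lambda$ for every
pair of edges at $w_t$ with which it occupies neither $t$ nor $t^+$.

Consider a tour that avoids these charges. No two items occupy the same slot, since
this would close a cycle of length four. So if $w_t$ occupies $t^+$, then $w_{t^+}$
must move on as well. For each label $i$, either all its items occupy their own slots
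or none does. We encode these cases by $x_i=0$ and $x_i=1$. Conversely, every
$x\in\{0,1\}^n$ gives such a tour $\Phi(x)$, and $\Phi$ is affine.

For each $i$, take one slot $t$ with label $i$, and charge $c_i$ for the pair of edges
with which $w_t$ occupies $t^+$. For each $(i,j)\in P$, take one junction between
slots with labels $i$ and $j$, and charge $d_{ij}$ for the pair of edges that is used
there exactly if $x_i=x_j=1$. All other costs are zero. Then $\Phi$ reproduces $F$ up
to a constant, and by the choice of $\Lambda$ every optimal tour lies in its image.
Lemma~\ref{lem:transfer} and Theorem~\ref{thm:main} complete the proof.
\end{proof}

\section{Conclusion}

The standard and the compact linearization differ in their size and in their initial
bounds, but they share a limitation. Even if they are combined with each other and
with semidefinite constraints, general branching and disjunctive cuts on the original
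variables need $2^{\Omega(n)}$ steps in the worst case to close the gap exactly or up
to an exponentially small tolerance. On our instances, carrying the multiplication of
equations one degree further removes the gap with linearly many variables. The choice
of the products that are represented can thus matter exponentially more than the
choice of the constraints that link them.

It remains open whether an exponential bound holds for constant tolerances, for
disjunctions on arbitrarily many product variables, or, with other instances, for
linearizations of every fixed degree.

\end{document}
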